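# Quantum Annealing Bottlenecks in the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Quantum annealing (QA) seeks the minimum of a spin-glass energy by following the ground state while a transverse field is switched off. In the Sherrington–Kirkpatrick (SK) model the gap at the phase transition appears to be only polynomially small. Knysh has argued, from a solvable two-pattern model, that the real obstacles lie at weaker fields. Here I prove that such obstacles occur in the SK model itself, with Gaussian couplings, a uniform transverse field and no longitudinal field. For any prescribed probability below one there is $c>0$ such that, for large $N$ and with at least that probability, the ground state turns into an almost orthogonal state within a field window of width at most $e^{-c\sqrt N}$. In that window the gap within the spin-flip symmetric sector is stretched-exponentially small. No monotone schedule shorter than $e^{c\sqrt N/2}$ can follow the ground state through it.**

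The quantum annealing algorithm [1,2] evolves $N$ qubits under

$$\hat H(\Gamma)=-\frac12\sum_{i,k=1}^N J_{ik}\hat\sigma^z_i\hat\sigma^z_k-\Gamma\hat X,\qquad \hat X=\sum_{i=1}^N\hat\sigma^x_i, \tag{1}$$

while $\Gamma$ is lowered to zero. In the SK model $J$ is symmetric, with independent centred Gaussian entries of variance $1/N$ above the diagonal. The diagonal only adds a constant, and I give it independent Gaussian entries of variance $2/N$.

For $\Gamma>0$ the ground state $\psi_\Gamma$ is unique, positive and even under the global spin flip. The evolution preserves this symmetry, so the splitting between even and odd states is harmless. What matters is the gap $\Delta(\Gamma)$ within the even sector.

The transition near $\Gamma\approx1.5$ is believed to be continuous [3], and recent simulations find a gap close to $N^{-1/3}$ there [4]. Much smaller gaps at weaker fields have long been suspected [5]. A perturbative argument for them was given for a constraint satisfaction problem [6], but was challenged because the lowest levels obey extreme value statistics [7]. Knysh [8] took these statistics into account in the two-pattern Gaussian Hopfield model. He found gaps of order $\exp(-cN^{3/4})$, and predicted stretched-exponential bottlenecks for the SK model as well.

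Small gaps have been proved in other disordered systems, including the random energy model [9] and the even sector of the critical random Ising chain [10]. In both cases they come from the phase transition. Avoided crossings can also be manufactured by planting two competing solutions [11], which does not show that typical instances have any. To my knowledge, no superpolynomial bound was known for the even gap of the zero-field SK model.

The present manuscript supplies one. Like ref. 11, it constructs crossings by deforming an instance. The deformations can be made at arbitrarily small energy scales, at a cost in probability that does not depend on the scale. This forces crossings to occur in typical instances.

## Results

**Summary.** Ref. 8 describes a hard bottleneck as an isolated discontinuity of the ground state. The main result gives this description a quantitative form.

**Theorem.** *For every $\varepsilon>0$ and $\Gamma_0>0$ there is $c>0$ such that the following holds for the SK Hamiltonian (1) and all sufficiently large $N$. With probability at least $1-\varepsilon$ there are $0<\Gamma_-<\Gamma_+\le\Gamma_0$ with*

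$$\Gamma_+-\Gamma_-\le e^{-c\sqrt N},\qquad \langle\psi_{\Gamma_-},\psi_{\Gamma_+}\rangle\le e^{-c\sqrt N}. \tag{2}$$

**Corollary.** *On this event, $\Delta(\Gamma)\le6Ne^{-c\sqrt N}$ throughout $[\Gamma_-,\Gamma_+]$. Further, take any continuous non-increasing schedule that passes from $\Gamma_0$ to $0$ in time at most $e^{c\sqrt N/2}$. Even if the schedule depends on $J$, the population of the instantaneous ground state is at most $\frac12+o(1)$ at some moment.*

*Proof.* Across the window, $\hat H$ changes by at most $Ne^{-c\sqrt N}$ in norm. So at any $\Gamma$ in the window, both $\psi_{\Gamma_\pm}$ have energy within $2Ne^{-c\sqrt N}$ of the minimum. One of them has squared overlap at most $2/3$ with $\psi_\Gamma$, which bounds the gap.

By Duhamel's formula, the propagator across the window differs by $o(1)$ from that of the constant Hamiltonian $\hat H(\Gamma_+)$. The population of $\psi_{\Gamma_+}$ is therefore almost unchanged. By (2), the ground-state populations at entry and exit add up to at most $1+o(1)$. ∎

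The proof of the Theorem has three steps. First, for any small $\rho$, a typical instance has three low-lying configurations that differ in about $\rho N$ spins and by $O(\sqrt\rho)$ in energy. Second, changing all energies by $O(\sqrt\rho)$ turns them into three valleys and forces a crossing. The crossing survives further changes of a smaller multiple of $\sqrt\rho$. Third, if bottleneck-free instances had appreciable probability, a fixed amount of probability would lie at distance of order $\sqrt\rho$ from them. This cannot happen at every scale.

Throughout, $\rho$ is fixed before $N\to\infty$, and "whp" means with probability $1-o(1)$. Constants $c,C$ may change from line to line and never depend on $N$. Within the estimates at a given scale they do not depend on $\rho$ either, unless this is indicated.

**Classical landscape.** For $s\in\{\pm1\}^N$ write $U_J(s)=-\frac12s^TJs$. Besides the operator norm $\|J\|$, I use

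$$\|J\|_*=\max_s|U_J(s)|.$$

Gauge transformations $J_{ik}\mapsto s_iJ_{ik}s_k$ preserve the law of $J$, these norms and the conclusion of the Theorem. I work in the gauge where the minimiser of $U_J$ is $\mathbf 1=(1,\dots,1)$. The local fields are $h=J\mathbf 1$. For a set $F$ of sites put

$$f=\frac{|F|}N,\qquad h(F)=\sum_{i\in F}h_i,\qquad Q(F)=\mathbf 1_F^TJ\mathbf 1_F .$$

Flipping $F$ costs energy

$$D(F)=2h(F)-2Q(F)\ge0. \tag{3}$$

I also write $D(s)$ when $F=\{i:s_i=-1\}$. Whp,

$$\|J\|\le3,\qquad \max_i|J_{ii}|\le N^{-1/4},\qquad |Q(F)|\le C|F|\sqrt{f\log(e/f)}\ \text{ for all }F. \tag{4}$$

The last bound follows from a union bound over vectors in $\{0,\pm1\}^N$, so it holds in every gauge. Since $h_i\ge J_{ii}$, the fields $h_i$ and $h_i^+=\max(h_i,0)$ differ by at most $N^{-1/4}$.

**Proposition 1.** *Let $Z(t)=N^{-1}\sum_ie^{-th_i}$.*

*(a) There are absolute constants $c_0,C_0>0$ such that, for each fixed $T$, whp $c_0\le t^2Z(t)\le C_0$ for $1\le t\le T$.*

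*(b) For each $K$ there is $K'$ such that, for each fixed small $\rho$, the following holds whp. If $V,V'$ have sizes in $[\rho N/K,K\rho N]$ and $D(V),D(V')\le1$, then $|Q(F)|\le K'\rho^{3/2}N$ for all $F\subset V\cup V'$.*

*(c) For each $\varepsilon>0$ there is $K$ such that, for each fixed small $\rho$ and large $N$, the following holds with probability at least $1-\varepsilon$. Every $F$ with $f\le\frac12$ has $D(F)\ge K^{-1}\sqrt\rho\min(f/\rho,1)$. Some $F$ with $\rho\le f\le\frac12$ has $D(F)\le K\sqrt\rho$.*

Parts (a) and (c) express the familiar linear pseudogap [12–14] and the scaling of low-energy excitations [15]. They are auxiliary here, and I claim no priority for them. The Supplement gives a self-contained proof.

**Three competing valleys.** Given sets $V_1,V_2,V_3$, let $\xi^\alpha$ be the configuration with $V_\alpha$ flipped. Let $B_0$ be the sites where all three configurations agree, and $B_\alpha$ those where $\xi^\alpha$ differs from the other two. Put $B=B_1\cup B_2\cup B_3$ and $\omega(f)=f/(f+\rho)$.

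**Lemma 2.** *Given $\varepsilon$, there is $K$ such that, for each fixed small $\rho$ and large $N$, the following holds with probability at least $1-\varepsilon/5$. There are sets $V_1,V_2,V_3$, one of them empty, such that:*

- *$V_\alpha$ minimises $D(F)-k_\alpha\sqrt\rho\,\omega(f)$ over $f\le\frac12$, for some $k_\alpha\in[1/K,K]$;*
- *$|V_\alpha|\le K\rho N$ and $D_\alpha:=D(V_\alpha)\le K\sqrt\rho$;*
- *$|B_1|,|B_2|\ge\rho N/6$;*
- *$|Q(F)|\le K\rho^{3/2}N$ for all $F\subset B$.*

Call $J$ *good at scale $\rho$* if it satisfies this conclusion, (4), and Proposition 1(a) with an absolute $T$ fixed in Methods.

Define block magnetisations $x_j(s)=|B_j|^{-1}\sum_{i\in B_j}\xi^3_is_i$, with $x_3=0$ if $B_3$ is empty. At $\xi^1,\xi^2,\xi^3$, the vector $(x_0,x_1,x_2)$ equals $(1,-1,1)$, $(1,1,-1)$, $(1,1,1)$ respectively. Introduce the linear forms

$$\ell_1=\frac{x_0-x_1}2,\quad \ell_2=\frac{x_0-x_2}2,\quad \ell_3=\frac{x_1+x_2}2,\quad \ell_0=\frac1{|B_0|}\sum_{i\in B_0}(\bar\varphi-\varphi_i)s_i. \tag{5}$$

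Here $\varphi_i=e^{-t_0h_i^+}$ for an absolute constant $t_0$, and $\bar\varphi$ is its mean over $B_0$. Then $|\ell_j|\le1$, and $\ell_j(\xi^\alpha)$ equals $1$ if $j=\alpha$ and $0$ otherwise.

With $y=x_1+x_2-x_0$ and $b=|B_3|/|B|$, set

$$P=2(1-x_0^2)+(1-x_1^2)+(1-x_2^2)+\ell_1\ell_2+b(1-2x_3y+y^2).$$

This penalty vanishes at all three configurations and builds barriers around them. The deformation proceeds in three stages:

$$\begin{aligned}
U_0&=D+A\sqrt\rho\,P-\sum_\gamma D_\gamma\ell_\gamma^2,\\
U_1&=U_0+W-5u\,\ell_\alpha^2,\\
\tilde U&=U_1+\zeta\sum_\gamma D_\gamma\ell_\gamma^2 .
\end{aligned}\tag{6}$$

Greek indices run over $1,2,3$. The term $W$ is either zero or

$$W=\pm2000\,\kappa\,\ell_\beta\ell_j,\qquad \alpha,\beta,j\text{ distinct},\quad j\in\{0,1,2,3\}.$$

The positive numbers $A$, $\zeta$, $\kappa/\sqrt\rho$ and $u/\sqrt\rho$ are fixed in Methods and depend only on $\varepsilon$ and $\Gamma_0$.

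The first stage ties the three valleys. The second makes valley $\alpha$ win at $\Gamma=0$ and lose at some positive field. The third restores a small part of the original energy differences, so that the deformation is invertible.

Up to a constant, $\tilde U-D$ is a quadratic form in $s$. Adding that form to $U_J$ defines a new coupling matrix $\tilde J$, with

$$\|\tilde J-J\|_*\le C\sqrt\rho. \tag{7}$$

**From one scale to typical instances.** Let $E(\Gamma)$ be the ground-state energy of (1), and define the susceptibility

$$\chi(\Gamma)=-\sum_{i<k}\frac{\partial^2E(\Gamma)}{\partial J_{ik}^2}\ge0 .$$

Call $J$ *$c$-blocked* if some interval $[\Gamma_-,\Gamma_+]\subset(0,\Gamma_0]$ satisfies

$$\langle\psi_{\Gamma_-},\psi_{\Gamma_+}\rangle\le e^{-c\sqrt N},\qquad \chi\ge e^{c\sqrt N}\ \text{ on }[\Gamma_-,\Gamma_+].$$

The next two propositions, proved in Methods, hold for each fixed small $\rho$ and large $N$.

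**Proposition 3.** *There is $c_\rho>0$ such that, for every good $J$, some choice of $\alpha$ and $W$ makes every $J'$ with $\|J'-\tilde J\|_*\le u/2$ a $c_\rho$-blocked instance.*

For each good $J$, take the first admissible choice of the sets $V_\gamma$, $\alpha$ and $W$ in a fixed list.

**Proposition 4.** *There is $c_2>0$, independent of $\rho$, such that every measurable set $\mathcal E$ of good instances satisfies*

$$\mathbb P\{\tilde J:J\in\mathcal E\}\ge c_2\,\mathbb P(\mathcal E).$$

*Proof of the Theorem.* Associate with $\rho$ the interval $[u/2,C\sqrt\rho]$, with $C$ from (7). Both endpoints are fixed multiples of $\sqrt\rho$. Choose $L>4/(c_2\varepsilon)$ small scales whose intervals are disjoint. Let $c$ be the smallest of their constants $c_\rho$, and let $\mathcal A$ be the set of instances that are not $c$-blocked.

Suppose that $\mathbb P(\mathcal A)\ge\varepsilon/2$ for some large $N$. At each of the $L$ scales, the good part of $\mathcal A$ has probability at least $\varepsilon/4$. Its image has probability at least $c_2\varepsilon/4$. By (7) and Proposition 3, the $\|\cdot\|_*$-distance from each image point to $\mathcal A$ lies in the interval of that scale. The $L$ images are therefore disjoint, and their probabilities add up to more than one. Hence $\mathbb P(\mathcal A)<\varepsilon/2$.

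Since $|\partial E/\partial J_{ik}|\le1$, Gaussian integration by parts gives $\mathbb E\chi(\Gamma)\le N^{5/2}$ for every $\Gamma>0$. By Markov's inequality, whp $\int_0^{\Gamma_0}\chi\,d\Gamma\le e^{c\sqrt N/2}$. For a blocked instance this forces $\Gamma_+-\Gamma_-\le e^{-c\sqrt N/2}$. Replacing $c$ by $c/2$ gives (2). ∎

## Discussion

The Theorem confirms the existence of the bottlenecks that ref. 8 predicted for the SK model. Since $\Gamma_0$ is arbitrary, they occur far below the phase transition. A polynomial gap at the transition [4] therefore does not make adiabatic evolution efficient. Nor is the small gap inherited from the classical spectrum: Proposition 1(c) bounds $\Delta(0)$ below by a constant times $1/N$, with probability arbitrarily close to one.

The need for three valleys deserves comment. Two valleys can soften symmetrically and merge without ever crossing. With three, the product $\ell_\beta\ell_j$ vanishes at every classical minimum. It acts to first order inside valley $\beta$, but only to second order inside valley $\alpha$. It can therefore lower one valley at positive field while leaving the barrier around the other intact.

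Ref. 8 asks whether individual control of the transverse fields could remove the bottlenecks. Bounded control that ignores the instance cannot. Let spin $i$ feel a field $\Gamma_i(\Gamma)$, independent of $J$, with $\Gamma_i(0)=0$ and $a\le\Gamma_i'\le1$ for a fixed $a>0$. In Lemma 6 below, the trial state then uses $\Gamma_i$, the logarithmic term and $\theta$ acquire a factor $a^2$, and $r$ is chosen depending on $a$. The rest of the proof is unchanged.

Several questions remain open. The constant $c$ is not explicit, and the exponent $\frac12$ is probably not optimal. It comes from barriers of constant height, whereas the expected height $N^{1/3}$ [16] suggests $\frac23$. The argument does not count bottlenecks, so it does not settle the $\log N$ law proposed in ref. 8. Finally, the Corollary concerns following the ground state. It does not exclude approximate optimisation, or a protocol that leaves the ground state and later returns to it.

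## Methods

**Choosing the valleys.** To prove Lemma 2, apply Proposition 1(c) at four scales, each with failure probability $\varepsilon/25$. Write $K_1\ge1$ for its constant.

At scale $\rho$, the empty set minimises $D-K_1^{-1}\sqrt\rho\,\omega$. Let $V$ minimise $D-4K_1\sqrt\rho\,\omega$. The minimum is at most $-K_1\sqrt\rho$, so $|V|\ge\rho N/3$ and $D(V)\le4K_1\sqrt\rho$. The lower bound at scale $R\rho$, with $R=25K_1^4$, gives $|V|<R\rho N$.

At scale $4R\rho$ there is a set of size at least $4R\rho N$ costing at most $2K_1\sqrt{R\rho}$. Choose a constant $k'$ with

$$k'\,[\omega(4R\rho)-\omega(2R\rho)]>2K_1\sqrt R .$$

A minimiser $V'$ of $D-k'\sqrt\rho\,\omega$ then has $|V'|\ge2R\rho N$ and $D(V')\le k'\sqrt\rho$. The lower bound at scale $(2K_1k')^2\rho$ bounds its size from above.

The three blocks are $V'\setminus V$, $V\setminus V'$ and $V\cap V'$. The first, and at least one of the others, have size at least $\rho N/6$. Label $\emptyset,V,V'$ so that $B_3$ is the smallest block. Proposition 1(b) supplies the bound on $Q$. ∎

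**Confinement.** From now on $J$ is good. Let $p_j$ be the fraction of $B_j$ on which $s$ differs from $\xi^\alpha$. Define $d_\alpha(s)$ as $p_0+p_1+p_2$, minimised over $\pm s$. Equivalently,

$$3-2d_\alpha(s)=\Big|\sum_{j=0}^2x_j(\xi^\alpha)\,x_j(s)\Big| . \tag{8}$$

One spin flip changes $d_\alpha$ by at most $6/(\rho N)$, and $d_\alpha+d_\beta\ge1$ for $\alpha\ne\beta$. For the minimising sign of $s$,

$$|\ell_j(s)-\ell_j(\xi^\alpha)|\le2d_\alpha(s),\qquad 0\le j\le3. \tag{9}$$

Let $\operatorname{dist}$ denote Hamming distance modulo the global flip.

**Lemma 5.** *There are $A,c_1>0$, depending only on $K$, with the following property. Let $U=D+A\sqrt\rho P+Y$, where $Y$ is a quadratic form in $\ell_0,\dots,\ell_3$ with coefficients of modulus at most $(K+1)\sqrt\rho$. For every $s$ there is $\alpha$ with*

$$U(s)-U(\xi^\alpha)\ge\sqrt\rho\,d_\alpha(s)+c_1\sqrt\rho\,\min\Big\{1,\frac{\operatorname{dist}(s,\xi^\alpha)}{\rho N}\Big\}. \tag{10}$$

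*Proof.* Choose the sign of $s$ so that $x_0\ge0$. Since $\ell_1\ell_2\ge\frac14(1-x_1)(1-x_2)-(1-x_0)$,

$$P\ge\sum_{j=0}^2(1-|x_j|)+\tfrac14(1-x_1)(1-x_2)+b\big[(1-x_3^2)+(x_3-y)^2\big].$$

I claim that $P\ge w/16$ for some $\alpha$, where $w=p_0+p_1+p_2+bp_3\le4$. If $x_1,x_2<0$, then $P\ge\frac14$ and any $\alpha$ works. Otherwise choose $\alpha$ matching the signs of $x_1,x_2$. The sum above is then $2d$, where $d=p_0+p_1+p_2$. If $p_3\le\frac12$, the bracket is at least $2p_3$. If $p_3>\frac12$, then $|x_3-y|\ge1-2d$, so either $d\ge\frac14$ or the bracket is at least $\frac14$. This proves the claim.

Next, $|Y(s)-Y(\xi^\alpha)|\le C\sqrt\rho\,w$. If $p_0\ge\frac14$, then (10) follows for large $A$ from $D(s)-D_\alpha\ge-K\sqrt\rho$.

Otherwise $s$ has at most $N/2$ negative spins. Let it differ from $\xi^\alpha$ at $g\rho N$ sites of $B_0$ and $g'\rho N$ sites of $B$, so that $g'\le2Kw$. The function $\omega$ is increasing with slope at most $1/\rho$. With $f_\alpha=|V_\alpha|/N$, minimality of $V_\alpha$ gives

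$$\begin{aligned}
D(s)-D_\alpha&\ge k_\alpha\sqrt\rho\,\big[\omega(f_\alpha+g\rho)-\omega(f_\alpha)-g'\big]\\
&\ge k_\alpha\sqrt\rho\,\Big[\frac{\min(g,1)}{(K+2)^2}-g'\Big].
\end{aligned}$$

For large $A$, the penalty dominates all terms of order $\sqrt\rho\,w$, and (10) follows. ∎

In particular, for small $\rho$,

$$U_0(\xi^\alpha)=0,\qquad U_0\ge\sqrt\rho\,\min_\alpha d_\alpha,\qquad |U_0-D|\le1. \tag{11}$$

**Which spins flip first.** Fix $t_0\ge1$ with $C_0t_0^{-2}\le\frac1{10}$. For $r\le10^{-5}$, (4) provides $\delta=\delta(r)$, tending to zero with $r$, such that

$$|D(F)-2h^+(F)|\le2\delta|F|\qquad\text{whenever }f\le2r. \tag{12}$$

Take $r$ to be an absolute constant, small enough for the two uses marked below. Take $T=\max(t_0,1/\delta)$ in the definition of a good instance. Then choose $0<\Gamma_1\le\min(\Gamma_0,\delta^3,1)$ so small that

$$\frac{\Gamma_1^2}{4\delta^2}\le\frac r2,\qquad \theta:=\frac{c_0}{200}\,\Gamma_1^2\log\frac1\delta\le\frac r{144}.$$

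The remaining constants in (6) are

$$\kappa=\min(10^{-4},c_1/100)\sqrt\rho,\qquad u=\kappa\theta,\qquad \zeta=\frac u{6K\sqrt\rho}.$$

Thus $|\tilde U-U_1|\le u/2$, and Lemma 5 applies to $\tilde U$.

Let $\Omega_\alpha=\{d_\alpha\le r\}$. It consists of two non-adjacent antipodal halves. I identify even states on it with states on the half containing $\xi^\alpha$, where $f\le2r$ for small $\rho$. Let $E_\alpha(\Gamma)\le0$ be the lowest eigenvalue of $U_0-\Gamma\hat X$ restricted to $\Omega_\alpha$.

**Lemma 6.** *For small $\rho$ and large $N$:*

*(a) at $\Gamma=\Gamma_1$, the restricted ground state on $\Omega_\alpha$ has $\langle d_\alpha\rangle>\theta$;*

*(b) if $\Gamma\le\Gamma_1$, and a state on $\Omega_\alpha$ has $\langle U_0-\Gamma\hat X\rangle\le1$ and $\langle p_0\rangle\ge\theta/4$, then $\langle\ell_0\rangle\ge\langle p_0\rangle/2$.*

*Proof.* Let $q_i$ be the probability that $s_i=-1$, and let $\bar q$ be its mean over all sites. Then $\langle\hat\sigma_i^x\rangle\le2\sqrt{q_i}$ and $\bar q\le\langle p_0\rangle+2K\rho$.

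(a) Put $g_i=h_i^++\delta$. Use a product trial state that equals $\xi^\alpha$ on $B$ and flips each $i\in B_0$ with amplitude $\Gamma_1/(2g_i)$. Restricting it to $p_0\le r$ changes it exponentially little. By (12),

$$\frac{E_\alpha}N\le-\frac1N\sum_i\frac{\Gamma_1^2}{2g_i}+\frac{\Gamma_1^3}{2\delta^2}+o_\rho(1).$$

Here $o_\rho(1)$ vanishes as $N\to\infty$ and then $\rho\to0$. It includes the sites of $B$, for which $h^+(B)\le3\sqrt{|B|N}$.

For the restricted ground state, use $D(F)\ge2\sum_{i\in F}(g_i+\delta)-6\delta|F|$ and complete the square in $\sqrt{q_i}$:

$$\frac{E_\alpha}N\ge-\frac1N\sum_i\frac{\Gamma_1^2}{2(g_i+\delta)}-6\delta\bar q-o_\rho(1).$$

Since $\Gamma_1\le\delta^3$, comparison gives

$$\bar q\ge\frac{\Gamma_1^2}{12}\Big[\frac1N\sum_i(h_i^++2\delta)^{-2}-1\Big]-o_\rho(1).$$

By Proposition 1(a), the average in brackets is at least

$$(1-o(1))\int_1^{1/\delta}te^{-2\delta t}Z(t)\,dt\ge\frac{c_0}8\log\frac1\delta .$$

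For small $r$ (first use), this yields $\bar q\ge2\theta-o_\rho(1)$, which proves (a).

(b) The energy bound and (12) give

$$\frac1N\sum_ih_i^+q_i\le\delta\bar q+\Gamma_1\sqrt{\bar q}+\frac1N .$$

For small $\rho$ we have $\bar q\le2\langle p_0\rangle$ and $|B_0|\ge N/2$. The mean of $h_i^+$ over $B_0$, weighted by $q_i$, is therefore at most

$$4\delta+\frac{6\Gamma_1}{\sqrt\theta}+o(1)=4\delta+\frac C{\sqrt{\log(1/\delta)}}+o(1).$$

For small $r$ (second use), this is below $(\log2)/t_0$. By Jensen's inequality the weighted mean of $\varphi_i$ is at least $\frac12$, whereas $\bar\varphi\le2Z(t_0)\le\frac15$. The claim follows from

$$\langle\ell_0\rangle=\frac2{|B_0|}\sum_{i\in B_0}(\varphi_i-\bar\varphi)q_i .\qquad ∎$$

**Forcing a crossing.** This part and the next prove Proposition 3.

Let $G_\alpha(\Gamma)$ be the amount by which $E_\alpha(\Gamma)$ drops when $U_0$ is replaced by $U_0-\kappa d_\alpha$. All these functions are continuous. By (11), $G_\alpha(0)=E_\alpha(0)=0$. By Lemma 6(a), $G_\alpha(\Gamma_1)>u$. So there is a first field $\Gamma_*\in(0,\Gamma_1)$ at which

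$$\max_\alpha G_\alpha=u\qquad\text{or}\qquad\max_{\alpha,\beta}|E_\alpha-E_\beta|=20u .$$

For $\Gamma\le\Gamma_*$, every valley satisfies the operator inequality

$$U_0-\Gamma\hat X\ge E_\alpha+\kappa d_\alpha-u\quad\text{on }\Omega_\alpha. \tag{13}$$

In particular, its ground state has $\langle d_\alpha\rangle\le\theta$.

I now choose $\alpha$ and $W$ so that some state satisfies

$$\langle U_0+W-\Gamma_*\hat X\rangle\le E_\alpha(\Gamma_*)-20u. \tag{14}$$

If two valley energies differ by $20u$, let $\alpha$ be the higher one and take $W=0$.

Otherwise $G_\beta(\Gamma_*)=u$ for some $\beta$. Take the ground state of $U_0-\kappa d_\beta-\Gamma_*\hat X$ on $\Omega_\beta$, and put $\bar d=\langle d_\beta\rangle$. Then

$$\langle U_0-\Gamma_*\hat X\rangle=E_\beta-u+\kappa\bar d .$$

This lies between $E_\beta$ and $1$, so $\bar d\ge\theta$.

There is $j\ne\beta$ with $|\langle\ell_j\rangle|\ge\bar d/20$. To see this, list the two forms $\ell_\gamma$, $\gamma\ne\beta$, on $\Omega_\beta$:

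| $\beta$ | forms |
|---|---|
| $1$ | $p_2-p_0,\quad p_1-p_2$ |
| $2$ | $p_1-p_0,\quad p_2-p_1$ |
| $3$ | $p_1-p_0,\quad p_2-p_0$ |

If both means have modulus below $\bar d/20$, the three $\langle p_j\rangle$ lie within $\bar d/10$ of one another. Then $\langle p_0\rangle\ge\bar d/4$, and Lemma 6(b) shows that $j=0$ works.

By (9), $|\langle\ell_\beta\ell_j\rangle|\ge\bar d/20-4r\bar d\ge\bar d/40$. Choose the sign of $W=\pm2000\kappa\ell_\beta\ell_j$ so that $\langle W\rangle\le-50\kappa\bar d$, and choose $\alpha\notin\{\beta,j\}$. The left side of (14) is at most $E_\beta-49u\le E_\alpha-29u$, as required.

Now let $\|J'-\tilde J\|_*\le u/2$. After adding a constant, its classical energy $U'$ satisfies $|U'-U_1|\le u$. Write $\hat H'=U'-\Gamma\hat X$, with ground state $\psi$ and ground-state energy $E'$.

Both factors of $W$ vanish at $\xi^\alpha$. Hence $|W|\le8000\kappa d_\alpha^2\le\kappa d_\alpha/2$ on $\Omega_\alpha$. For $\Gamma\le\Gamma_*$, (13) gives

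$$\hat H'\ge E_\alpha+\tfrac12\kappa d_\alpha-7u\ \text{ on }\Omega_\alpha,\qquad E'\le E_\alpha+2u .$$

The second bound uses the ground state of valley $\alpha$ as a trial state. At $\Gamma_*$, (14) improves it to $E'\le E_\alpha-19u$. Consequently

$$\hat H'-E'\ge\kappa r/16\quad\text{on }\{r/4\le d_\alpha\le r\},\ \text{ for }\Gamma\le\Gamma_*, \tag{15}$$

$$\hat H'-E'\ge12u\quad\text{on }\Omega_\alpha,\ \text{ at }\Gamma=\Gamma_*. \tag{16}$$

By contrast, every classical minimiser of $U'$ has $d_\alpha\le r/4$. Indeed, let $\gamma$ minimise $d_\gamma(s)$. At least one factor of $W$ vanishes at $\xi^\gamma$, so (9) and (11) give

$$U_1(s)\ge(\sqrt\rho-4010\kappa)\,d_\gamma(s)-5u\,\mathbf 1_{\gamma=\alpha}.$$

Thus $U'(s)\ge-u$ whenever $d_\alpha(s)>r/4$, while $U'(\xi^\alpha)\le-4u$.

**Tunneling.** What follows is a discrete form of Agmon's estimate [17]. For $\Gamma>0$ and any real function $\vartheta$, the eigenvalue equation gives

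$$\langle\vartheta\psi,(\hat H'-E')\vartheta\psi\rangle=\Gamma\sum_{\{s,s'\}}\psi(s)\psi(s')\,[\vartheta(s)-\vartheta(s')]^2, \tag{17}$$

where the sum runs over edges of the hypercube. Take

$$\vartheta=e^{\mu g}-1,\qquad g=\big(r/4-|d_\alpha-r/2|\big)^+,\qquad \mu^2=\frac{\kappa r\rho^2N}{5000}.$$

Across an edge, $\vartheta$ changes by at most $12\mu/(\rho N)$ times the smaller value of $e^{\mu g}$. For $\Gamma\le\Gamma_*$, (15) and (17) therefore give

$$\frac{\kappa r}{16}\|\vartheta\psi\|^2\le\frac{72\mu^2}{\rho^2N}\|e^{\mu g}\psi\|^2\le\frac{\kappa r}{64}\big(\|\vartheta\psi\|+1\big)^2 .$$

So $\|\vartheta\psi\|\le1$. The layer $|d_\alpha-r/2|\le r/8$ has mass at most $\eta/N$, where

$$\eta=N(e^{\mu r/8}-1)^{-2}.$$

For fixed $\rho$, this is exponentially small in $\sqrt N$.

Let $I$ be the indicator of $\{d_\alpha\le r/2\}$, and let $m(\Gamma)=\|I\psi\|^2$. Only edges in the layer contribute to (17) for $\vartheta=I$, so

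$$\langle I\psi,(\hat H'-E')I\psi\rangle\le\eta. \tag{18}$$

By (16), $m(\Gamma_*)\le\eta/(12u)$. The location of the classical minimisers gives $m\to1$ as $\Gamma\to0$. By continuity, there is an interval $[\Gamma_-,\Gamma_+]\subset(0,\Gamma_*)$ on which $m$ passes from $1-\eta^{1/4}$ to $\eta^{1/4}$ and stays between these values. The ground states at its ends have overlap at most $2\eta^{1/8}$.

It remains to bound $\chi$ on this interval. Let $\hat R$ be the inverse of $\hat H'-E'$ on $\psi^\perp$, extended by zero. Differentiating the simple eigenvalue twice gives

$$\chi=2\sum_{i<k}\langle s_is_k\psi,\hat R\,s_is_k\psi\rangle .$$

By (8), $O=(3-2d_\alpha)^2$ is a constant plus a combination of the $s_is_k$, whose squared coefficients sum to at most one. Hence $\langle O\psi,\hat RO\psi\rangle\le\chi$.

Put $O_0=(3-r)^2$. The function $(I-m)(O-O_0)$ is non-negative, and is at least $\eta^{1/4}r/2$ outside the layer. By Cauchy–Schwarz and (18),

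$$\big(\eta^{1/4}r/4\big)^2\le\langle(I-m)\psi,O\psi\rangle^2\le\eta\,\chi .$$

Thus $\chi\ge r^2\eta^{-1/2}/16$ on the interval. This proves Proposition 3. ∎

**Cost of the deformation.** To prove Proposition 4, split $\mathcal E$ according to its labels: the ground state, the sets $V_\gamma$, and the discrete choices in $\alpha$ and $W$. Three estimates are needed.

*Multiplicity.* The values $\tilde U(\xi^\gamma)$ differ by at most $6u<c_1\sqrt\rho/12$. The three configurations are at mutual distance at least $\rho N/6$. Minimise $\tilde U$ three times, each time excluding configurations within distance $\rho N/12$ of those already found. By (10), this recovers exactly $\pm\xi^1,\pm\xi^2,\pm\xi^3$. Their relative signs are fixed by their mutual closeness. So a given $\tilde J$ is compatible with only a bounded number of labels.

*Jacobian.* Fix the labels, and regard $D_\gamma(J)=U_J(\xi^\gamma)-U_J(\mathbf 1)$ as a linear functional on all symmetric matrices. Let $\Lambda_\gamma$ and $\mathsf W(J)$ be the coupling matrices of the energies $-\ell_\gamma^2$ and $W$. Put

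$$\mathcal L(J)=J+(1-\zeta)\sum_\gamma D_\gamma(J)\Lambda_\gamma .$$

One of the $D_\gamma$ vanishes identically. For the other two, $D_\gamma(\Lambda_{\gamma'})=-\mathbf 1_{\gamma=\gamma'}$, so $\det\mathcal L=\zeta^2$. Since $W$ vanishes at all three configurations,

$$\tilde J=\mathcal L\big(J+\mathsf W(J)\big)+\text{a fixed matrix}.$$

The matrix $\mathsf W$ depends on $J$ only through the fields in $\ell_0$, so its derivative has rank at most $N$. The coefficient vector of $\ell_0$ is $C/\sqrt N$-Lipschitz in the Frobenius norm of $J$. That of $\ell_\beta$ has norm at most $C/\sqrt{\rho N}$. As $\kappa\le\sqrt\rho$, the map $\mathsf W$ is $C/N$-Lipschitz. The deformation with fixed labels is therefore injective, with Jacobian at least $\zeta^2(1-C/N)^N\ge c$ almost everywhere.

*Density.* With $M=\tilde J-J$, the logarithm of the ratio of Gaussian densities is

$$-\frac N2\operatorname{Tr}JM-\frac N4\operatorname{Tr}M^2 .$$

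The matrix $M$ is a sum of boundedly many terms $O(\sqrt\rho)\,vw^T$. Each of $v,w$ either equals $\mathbf 1_{B_j}/(\rho N)$ with $j\ge1$, or has norm at most $C/\sqrt N$. Here it matters that $x_3$ enters $P$ only through $bx_3$.

In every case $|v^TJw|\le C/(N\sqrt\rho)$. For two vectors of the first kind, use the bound on $Q$ in Lemma 2 and polarisation. Otherwise use $\|J\|\le3$. Thus $N|\operatorname{Tr}JM|\le C$, while $N\operatorname{Tr}M^2\le C/(\rho N)\to0$.

Change variables on each piece, sum over labels and divide by the multiplicity. None of the resulting constants depends on $\rho$. ∎

## Supplementary Information

This Supplement proves Proposition 1.

**Changes of variables.** In the ground-state gauge, $J$ has the Gaussian law conditioned on the cone $\mathcal K=\{D(F)\ge0\text{ for all }F\}$. I use the following principle repeatedly.

Suppose an event in $\mathcal K$ is covered by pieces, each mapped injectively into $\mathcal K$ with its Gaussian measure multiplied by at least $R$. If no point lies in more than $m$ of the images, the event has conditional probability at most $m/R$.

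Let $n(\lambda)$ be the fraction of sites with $h_i\le\lambda$. Assume (4) throughout.

**Block energies.** There is an absolute $\beta_0$ such that, for fixed $a_0>0$, the following holds whp for all integers $\beta\ge\beta_0$ and all $a\in[a_0,1]$ with $aN$ an integer. If $n(\lambda)\le\beta^4\lambda^2$ for all $\lambda\ge\sqrt a$, then

$$|F|\le aN,\quad h^+(F)\le\beta^2a^{3/2}N\quad\Longrightarrow\quad|Q(F)|\le\beta a^{3/2}N. \tag{S1}$$

Suppose first that $Q(F)<-\beta a^{3/2}N$. Add $\beta\mathbf 1_F\mathbf 1_F^T/(N\sqrt a)$ to $J$. This preserves $\mathcal K$ and multiplies the density by at least $e^{\beta^2aN/4}$. It raises the fields on $F$ by at most $\beta\sqrt a$ and leaves the others unchanged.

Suppose instead that $Q(F)>\beta a^{3/2}N$. Put $v=\mathbf 1_F-f\mathbf 1$. For $\beta\ge18$,

$$v^TJv\ge Q(F)-9a^{3/2}N\ge\tfrac12\beta a^{3/2}N .$$

Subtract $\beta vv^T/(2N\sqrt a)$ from $J$. This preserves $\mathcal K$ and $h$, and multiplies the density by at least $e^{\beta^2aN/16}$.

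In either image, the hypothesis on $n$ still holds and $h^+(F)\le2\beta^2a^{3/2}N$. With $\Lambda=\beta^2\sqrt a$,

$$\frac1N\sum_ie^{-h_i^+/\Lambda}=\int_0^\infty e^{-x}n(x\Lambda)\,dx\le5\beta^8a. \tag{S2}$$

The number of sets $F$ compatible with a given image is therefore at most

$$e^{2aN}\sum_{m\le aN}\frac{(5\beta^8aN)^m}{m!}\le(5e^3\beta^8)^{aN}.$$

For large $\beta_0$, the probability of a violation is at most $2e^{-\beta^2aN/32}$. Summing over $a$ and $\beta$ proves (S1).

**Upper bound on small fields.** Fix $\lambda_0>0$ and let $M=\sup_{\lambda\ge\lambda_0}n(\lambda)/\lambda^2\le\lambda_0^{-2}$. I show that whp $M$ is bounded by an absolute constant. The argument is a macroscopic version of the stability argument of ref. 13.

Assume $M\ge\max(8,\beta_0^4)$ and put $\beta=\lceil M^{1/4}\rceil$. Choose $\lambda\ge\lambda_0$ with $n(\lambda)\ge M\lambda^2/2$. Take $S\subset\{h_i\le\lambda\}$ of even size $aN$, where $M\lambda^2/8\le a\le M\lambda^2/4$. By (S1), all subsets of $S$ have $|Q|\le\beta a^{3/2}N$.

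Split $S$ into equal halves $S_1,S_2$. Form $F_1$ by keeping each site of $S_1$ independently with probability $p\le\frac12$. Form $F_2$ by keeping, with the same probability, each $j\in S_2$ with $(J\mathbf 1_{F_1})_j>0$. Averaging over these choices only,

$$\mathbb E\,Q(F_1\cup F_2)\ge p\sum_{j\in S_2}\mathbb E\big|(J\mathbf 1_{F_1})_j\big|-4p^2\beta a^{3/2}N-o(N).$$

Whp, in every block between two disjoint sets of size at least $\lambda_0^2N/2$, at least half the entries have modulus at least $1/(2\sqrt N)$. Indeed, each block fails with probability exponentially small in $N^2$.

So a third of the rows in $S_2$ have at least $|S_1|/4$ such entries. For those rows, symmetrisation and Khintchine's inequality give $\mathbb E|(J\mathbf 1_{F_1})_j|\ge c\sqrt{pa}$. On the other hand, (3) gives $\mathbb E\,Q(F_1\cup F_2)\le\lambda paN$. Hence

$$\lambda\ge(c\sqrt p-4p\beta)\sqrt a-o(1).$$

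Taking $\sqrt p=c/(8\beta)$ gives $a\le C\beta^2\lambda^2$. Thus $M\le C\sqrt M$, as claimed. As in (S2), it follows that whp $Z(t)\le C_0t^{-2}$ for $0<t\le T$.

**Cheap excitations.** Call $F$ *cheap* if $f\le\frac12$ and $D(F)\le|F|/\sqrt N$. For fixed $T$, whp every cheap set satisfies

$$h^+(F)\le C|F|\max(\sqrt f,1/T), \tag{S3}$$

with $C$ absolute. For $f\le a_0$, where $a_0$ is small in terms of $T$, this follows from (3) and (4).

For $f>a_0$, fix an absolute integer $\beta_1\ge\max(\beta_0,4)$ with $\beta_1^4$ above the bound on $M$. Let $\beta\ge\beta_1$ be the least integer with $h^+(F)\le\beta^2f^{3/2}N$. Then (3) and (S1) give

$$h^+(F)\le(\beta+1)f^{3/2}N\le(\beta-1)^2f^{3/2}N,$$

so $\beta=\beta_1$. This proves (S3).

The sets in part (b) are cheap for large $N$. Applying (S3) to them with $T=\rho^{-1/2}$, and then (S1) with $aN=\lceil2K\rho N\rceil$, proves part (b).

**Shifting the fields.** Let $\phi$ be a fixed function, bounded together with its first two derivatives. Put $v_i=\phi(h_i)/N$, and let bars denote averages over sites. The *shift by $\phi$* is

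$$J\mapsto J+\frac{v\mathbf 1^T+\mathbf 1v^T-\bar v\,\mathbf 1\mathbf 1^T}N .$$

It sends $h$ to $h+v$ and fixes the compression of $J$ to $\mathbf 1^\perp$. Under the unconditioned law these are independent, and $h$ has covariance $I+\mathbf 1\mathbf 1^T/N$. For large $N$ the shift is therefore injective, and multiplies Gaussian measure locally by $e^{-\mathcal X(\phi)+o(1)}$, where

$$\mathcal X(\phi)=\frac1N\sum_i\Big[-\phi'(h_i)+\phi(h_i)\big(h_i-\bar h/2\big)\Big].$$

It changes $D(F)$ by

$$2(1-2f)\sum_{i\in F}v_i+2f^2\sum_iv_i. \tag{S4}$$

Since $D(F)=D(F^c)$, only $f\le\frac12$ matters. The change is $O(f)$, which is negligible unless $F$ is cheap.

For $1\le t\le T$, let $e_t(h)=e^{-th}$, modified below $h=-1$ to be smooth and bounded. Three facts hold whp.

1. $|\mathcal X(e_t)-tZ(t)|\le2Z(t)$. This uses $-o(1)\le\bar h\le3$ and Chebyshev's inequality for oppositely ordered sums.
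2. The shift by $e_t$ raises every $D(F)$ by an amount between $0$ and $4\min(f,Z(t))$, by (S4).
3. It raises $D(F)$ by at least $cf$ if $F$ is cheap and $t\le f^{-1/2}$. Indeed, (S4) is at least $\frac12\sum_{i\in F}v_i$, and Jensen's inequality applies with (S3).

**Lower bound on small fields.** Let $t,R\ge4$ be powers of two with $Rt\le T$. Sums over $k$ run over $1,2,4,\dots$. Work on the event $z/2<Z(t)\le z$. Finitely many values of $z$ suffice, since $Z(t)\ge e^{-3t}$. Put

$$\phi=C_1\Big[e_{Rt}+z\sum_{k\le Rt}k^2e_k\Big]-e_t .$$

For a large absolute $C_1$, this shift lowers the cost of no cheap set. If $f\le(Rt)^{-2}$, the first term compensates for the last. Otherwise the term with $k\le f^{-1/2}<2k$ does.

So the shift by $\tau\phi$ stays in $\mathcal K$ for every fixed $\tau>0$ and large $N$. On the event considered, $\mathcal X(\phi)\le-z/4$ then has probability at most $e^{-\tau z/4}+o(1)$. Since $\tau$ is arbitrary, whp $\mathcal X(\phi)>-z/4$. In terms of $m(t)=t^2Z(t)$, fact 1 turns this into

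$$m(t)\le\frac CR\,m(Rt)+C\,m(t)\sum_{k\le Rt}\frac kt\,m(k), \tag{S5}$$

with $C$ independent of $R$, $t$ and $T$.

Fix $R$ large. Since $m\le C_0$, the terms with $k<t/R$ contribute at most $m(t)/4$. Thus there is an absolute $\eta_0>0$ such that $m(Rt)\ge2m(t)$ whenever $m(k)\le\eta_0$ for all $t/R\le k\le Rt$.

Also $m(t/2)\ge m(t)/5$, since $h_i\ge-o(1)$. Log-convexity gives $Z(2t)\ge Z(t)^3/Z(t/2)^2$, so $m(2t)\ge c\,m(t)^3$. Iterating these two inequalities a bounded number of times yields absolute $\eta_1,\eta_2>0$ with the following properties.

- If $m(t)\le\eta_1$, then $m(k)\le\eta_0$ for $t/R\le k\le Rt$, so $m(Rt)\ge2m(t)$.
- If $m(t)>\eta_1$, then $m(Rt)\ge\eta_2$.

By induction, $m(R^j)\ge\min(\eta_2,e^{-3R})$ for $R\le R^j\le T$. The function $Z$ is decreasing up to a factor $1+o(1)$, and $T$ is arbitrary. This completes part (a).

**Excitation energies.** Put $t=\rho^{-1/2}$ and shift by

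$$\phi=\frac\eta t\sum_{k\le t}k^2e_k$$

for a small constant $\eta>0$. By part (a), $\mathcal X(\phi)\le C\eta$. The image of the whp event considered above therefore has conditional probability at least $e^{-C\eta}-o(1)$.

For cheap sets, apply fact 3 with the largest $k\le\min(t,f^{-1/2})$. Other sets retain a cost of order at least $f\sqrt N$. On the image, then,

$$D(F)\ge c_3\eta\sqrt\rho\,\min(f/\rho,1)\qquad\text{for all }f\le\tfrac12, \tag{S6}$$

with $c_3$ absolute.

Next shift by $-\tau t'e_{t'}$, where $\tau$ is a large constant and $t'=c_3\eta t/(4\tau)$. For small $\rho$ we have $t'\ge4$. By part (a), this shift multiplies measure by at least $e^{c\tau}$. Except with probability $e^{-c\tau}+o(1)$, it must therefore leave $\mathcal K$. By fact 2, some non-empty $F$ with $f\le\frac12$ then has

$$D(F)<4\tau t'\min(f,C_0t'^{-2}).$$

Together with (S6), this forces $f>\rho$ and $D(F)\le C\tau^2\eta^{-1}\sqrt\rho$. Choosing $\eta$ small and $\tau$ large in terms of $\varepsilon$ proves part (c). ∎
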